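# THE EXACT RATE EXPONENT OF DOUBLY-SMOOTHED MAXIMUM LIKELIHOOD IN NORMAL MIXTURES WITH EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The doubly-smoothed maximum likelihood estimator of Seo and Lindsay (2013) is consistent at a fixed bandwidth, and a completeness argument suggests that it is fully efficient in the nonparametric normal mixture model. We show that it can fail to be root-$n$ consistent there, however small the fixed bandwidth. We consider univariate location mixtures with known variance $\sigma^2$, a normal kernel with any fixed bandwidth $h>0$, and a mixing density whose logarithm is concave and Lipschitz, such as the Laplace or the logistic. The fitted distribution of the observations then has error $n^{-\kappa+o_P(1)}$, where $\kappa=\sigma^2/\{2(\sigma^2+h^2)\}$, in the total variation, Kolmogorov and Wasserstein distances. This accuracy can also be had by adding noise of variance $h^2$ to the data. The lower bound comes from showing, by total positivity, that a perturbation in the tail of the sample affects the fit at the center with almost no attenuation.

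*Key words and phrases:* Efficiency, kernel smoothing, lower bound, measurement error, NPMLE, rate of convergence, total positivity.

## 1. Introduction

Blurring the data can repair an inconsistent maximum likelihood estimator, but it wastes information. Seo and Lindsay (2013) sought the repair without the waste. They convolved the empirical distribution and the model with the same kernel, and minimized the Kullback-Leibler divergence between the results. Under a finite entropy condition and mild conditions on the kernel, this *doubly-smoothed maximum likelihood estimator* (DS-MLE) is consistent in every model, with the bandwidth held fixed.

The next question is how much accuracy a fixed bandwidth costs. In regular parametric models the root-$n$ rate survives (Basu and Lindsay (1994)). For nonparametric models, Seo and Lindsay (2013, Sec. 7) argued that nothing is lost if both the ordinary scores and the smoothed scores are complete. Their main illustration was the normal mixture model with a normal kernel, where a continuous positive mixing density gives both properties.

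We determine the exponent of the rate of convergence in that model, for log-concave mixing densities with exponential tails. It is $\sigma^2/\{2(\sigma^2+h^2)\}$, which is below $1/2$ for every $h>0$. The target is the distribution of the observations, which the empirical distribution function estimates at rate $n^{-1/2}$. The ordinary nonparametric MLE (NPMLE) attains $n^{-1/2+o(1)}$ even in Hellinger distance (Zhang (2009)).

The upper bound uses familiar ideas. A smoothed empirical measure converges at a nearly parametric rate (Goldfeld et al. (2020)), and removing part of a Gaussian convolution turns such a rate into a slower polynomial one (Lacour (2006); Kim and Sen (2026)). Our contribution is the lower bound. Minimax bounds for deconvolution cannot supply it, because the DS-MLE is computed from uncontaminated data. We know of no earlier lower bound on the rate of this estimator that separates it from the NPMLE.

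The mechanism is as follows. An accurate DS-MLE would reproduce the kernel density estimate near the center of the data with an error far below the sampling error. We prove that so close a fit is destroyed by a statistically undetectable change in the tail of the sample. It therefore occurs with vanishing probability.

In Section 2, we describe the model and give two examples. Section 3 states the rate and reduces it to a result on lack of fit, which is established in Section 4. Section 5 draws the consequence for efficiency, and Section 6 contains discussion. The longer proofs are in the Appendix.

## 2. Description of the Model and Examples

Let $\phi_a$ be the $N(0,a^2)$ density, and let $\phi=\phi_1$. Fix a known $\sigma>0$. For a probability measure $G$ on $\mathbb R$, let $M_G$ be the distribution with density $m_G=G*\phi_\sigma$. We observe a random sample $X_1,\dots,X_n$ from $M_\tau=M_{G_\tau}$, with empirical distribution $\hat F_n$. For a fixed $h>0$, the DS-MLE $\hat G_n$ maximizes

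$$
l^*(G)=\int \log\{(m_G*\phi_h)(t)\}\,(\hat F_n*\phi_h)(t)\,dt
$$

over all probability measures $G$. We write $\hat M_n=M_{\hat G_n}$. The maximizer exists by vague compactness and Fatou's lemma. It is unique by strict concavity and identifiability.

We assume that $G_\tau$ has a positive density $g$ with two properties.

**(G1)** $\log g$ is concave on $\mathbb R$.

**(G2)** $\log g$ is Lipschitz on $\mathbb R$.

The Laplace, logistic and hyperbolic secant densities qualify, at any location and scale. Put

$$
\kappa=\frac{\sigma^2}{2(\sigma^2+h^2)} .
$$

**Example 1** (Measurement error). A logistic covariate is measured with $N(0,\sigma^2)$ error, and its distribution is estimated nonparametrically. This is an instance of Example 4 of Seo and Lindsay (2013). By Theorem 1 below, the exponent of the DS-MLE is $2/5$ when $h=\sigma/2$, and $1/4$ when $h=\sigma$.

**Example 2** (Artificial noise). Replace each $X_i$ by $X_i+hZ_i$, with independent standard normal $Z_i$, and let $\tilde G_n$ be the NPMLE from the blurred sample. Since $G_\tau$ has all moments, $m_{\tilde G_n}*\phi_h$ has Hellinger error at most $n^{-1/2+o_P(1)}$ (Zhang (2009)). The Fourier calculation in the proof of Theorem 1 then bounds the total variation error of $M_{\tilde G_n}$ by $n^{-\kappa+o_P(1)}$. Under (G1) and (G2), double smoothing therefore has no better exponent than the procedure it was designed to improve.

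## 3. Rate of Convergence of $\hat M_n$

**Theorem 1.** *Fix $\sigma,h>0$ and assume* (G1) *and* (G2). *Let $\mathrm{dist}$ be the total variation, Kolmogorov or 1-Wasserstein distance. Then, for every $\delta>0$,*

$$
P\{n^{-\kappa-\delta}\le \mathrm{dist}(\hat M_n,M_\tau)\le n^{-\kappa+\delta}\}\to1 .
$$

We rescale so that $\sigma^2+h^2=1$ and $\kappa=\sigma^2/2$. Put

$$
L=\log n,\qquad \Lambda=\exp\{(\log L)^2\},\qquad q(t)=\sum_{i=1}^n\phi_h(t-X_i),\qquad p=Eq=nG_\tau*\phi .
$$

Estimates are asserted for all large $n$. Positive constants $c,C$ and $o(1)$ terms may depend on $g,\sigma,h$ and on parameters declared fixed, but not on the sample. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $\mathcal F\mu(\omega)=\int e^{i\omega x}d\mu(x)$. The norm $\|\cdot\|_B$ is the $L_2$ norm on the central window $B=[-L^{2/3},L^{2/3}]$.

By (G1) and (G2), the densities $g$, $m_{G_\tau}$ and $p/n$ agree up to constant factors, and each has a concave Lipschitz logarithm. Hence $W_0=\{p\ge L^6\}$ is an interval in $[-CL,CL]$. If $d(t)$ is the distance from $t$ to $W_0$, then $p(t)\le L^6e^{-cd(t)}$ outside $W_0$. With a sufficiently large constant $C_0$, call a sample *typical* if

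$$
\int q\log(q/p)\le L^2,\qquad \max_i d(X_i)\le C_0\log L,\qquad \int|\hat F_n(x)-M_\tau(x)|\,dx\le \frac{L}{\sqrt n}. \tag{3.1}
$$

We also need to fit the model after adding a point mass to $q$. For $0\le\eta\le1$ and $t_0\in W_0$, let $H$ maximize

$$
\int q\log(H*\phi)+\eta\log (H*\phi)(t_0)-H(\mathbb R)
$$

over finite positive measures. We call $\hat p=H*\phi$ the *fit* to $q+\eta\delta_{t_0}$. When $\eta=0$, we have $H=n\hat G_n$. As in Lindsay (1983), the fit is studied through its gradient function,

$$
D(x)=\int\phi(t-x)\frac{q(t)}{\hat p(t)}\,dt+\eta\,\frac{\phi(t_0-x)}{\hat p(t_0)} .
$$

**Lemma 1.** *The sample is typical with probability tending to one. For a typical sample, the following hold.*

(a) *$D\le1$, with equality on the support of $H$. This support is finite and lies within $C\log L$ of $W_0$.*

(b) *For $f=q$ and $f=\hat p$, we have $\int(\sqrt f-\sqrt p)^2\le CL^2$ and $\int|f-p|\le CL\sqrt n$. Wherever $p\ge L^5$, we have $|f/p-1|\le CLp^{-1/3}$.*

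(c) *$H([x-C,x+C])\ge1$ for $x\in W_0$. Outside $W_0$, $\hat p\ge\phi(d+C)$ and $q/\hat p\le\Lambda^Ce^{-cd^2}$.*

(d) *For fixed $a>0$, $H$ has an atom within $L^{-1/4}$ of every $x$ with $p(x)\ge n^a$.*

The lower bound is obtained on the Fourier side, for

$$
\psi_n=\sup_{|\omega|\le2\sqrt L}|\mathcal F(\hat M_n-M_\tau)(\omega)| .
$$

In the next two statements, $\hat p$ is the fit to $q$.

**Lemma 2.** *Fix $0<\delta<\min(\sigma^2,h^2/2)$. If a typical sample has $\psi_n\le n^{-\kappa-\delta}$, then $\|q-\hat p\|_B\le n^{1/2-\delta/5}$.*

**Theorem 2.** *Under the assumptions of Theorem 1, $P\{\|q-\hat p\|_B\ge n^{1/2-\delta}\}\to1$ for every $\delta>0$.*

The lemmas are proved in the Appendix, and Theorem 2 in Section 4.

**Proof of Theorem 1.** For a typical sample, Lemma 1(b) gives

$$
|\mathcal F(\hat M_n-M_\tau)(\omega)|\le\min\{CLn^{-1/2}e^{h^2\omega^2/2},\ 2e^{-\sigma^2\omega^2/2}\}.
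$$

Splitting the inversion integral at $\omega^2=L$ yields $\sup|m_{\hat G_n}-m_{G_\tau}|\le CL^{3/2}n^{-\kappa}$. By Lemma 1(a) and the exponential tails of $g$, both distributions satisfy $\int_{|x|>CL}|x|\,dM\le1/n$ for a large $C$. Therefore

$$
\int(1+|x|)\,d|\hat M_n-M_\tau|\le L^Cn^{-\kappa}, \tag{3.2}
$$

which gives all three upper bounds.

Lemma 2 and Theorem 2 show that, for every $\delta>0$,

$$
P(\psi_n>n^{-\kappa-\delta})\to1. \tag{3.3}
$$

Write $d_W$, $d_K$ and $d_{TV}$ for the three distances. Then $\psi_n\le2\sqrt L\,d_W$ and $d_K\le d_{TV}$, while the tail bound gives $d_W\le CLd_K+2/n$. The lower bounds follow. $\square$

## 4. Lack of Fit at the Center

Fix $0<\epsilon<1/2$, and let $t_0>0$ solve $p(t_0)=N$, where $N=n^\epsilon$. This point lies in the tail, at a distance of order $L$ from the origin. We first show that a point mass at $t_0$ changes the fit on $B$. We then imitate that point mass by moving observations.

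### 4.1. Moving the zeros of an exponential sum

The following lemma supplies our test functions.

**Lemma 3.** *Let $z_0\le z_1\le\dots\le z_{m+1}$ have consecutive differences at most $\gamma$. Let $\nu\ne0$ be a signed measure with finite support in $[z_0,z_{m+1}]$, such that $\prod_{j=1}^m(x-z_j)\,\nu(dx)$ is nonnegative or is nonpositive. Let $y_1,\dots,y_4$ be real zeros of $f(t)=\int e^{tx}d\nu(x)$, with repetition allowed up to multiplicity. For any real $t_0$ and $x_0$, the equation $\prod_{j=1}^m(d/dt-z_j)Q=0$ has a solution of the form*

$$
Q(t)=\frac{f(t)(t-t_0)^2}{\prod_{i=1}^4(t-y_i)}\,e^{\theta(t)},\qquad
|\theta(t)|\le\min\{5\gamma|t-x_0|,\ 25(z_{m+1}-z_0)\ell(t)\}.
$$

*Here $\theta$ is real, and $\ell(t)$ is the length of the longest open interval between $x_0$ and $t$ that contains no zero of $f$.*

The proof, in the Appendix, uses two known ideas. One is the decomposition of a function in a Chebyshev system into functions with the maximal number of zeros (Karlin and Studden (1966)). The other is the monotonicity of ratios of generalized Vandermonde determinants (Khare and Tao (2021)). We derive both in the form needed.

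### 4.2. Influence of a point mass in the tail

**Proposition 1.** *Fix $a>0$ and let $n^{-a}\le\eta\le1$. For a typical sample, the fits $p_1$ to $q$ and $p_2$ to $q+\eta\delta_{t_0}$ satisfy*

$$
\|p_2-p_1\|_B\ge n^{1/2-o(1)}\,\frac{\eta}{\sqrt N}.
$$

**Proof.** See the Appendix.

On Pearson's scale, a disturbance of size $\eta$ where the expected count is $N$ has size $\eta/\sqrt N$. On the same scale, the response at the center is about $\|p_2-p_1\|_B/\sqrt n$. Only a factor $n^{o(1)}$ is lost between the two places, although the kernel decays by $e^{-cL^2}$ over that distance.

### 4.3. Imitating the point mass

Let $\mathcal I=[-1,t_0+L^{2/3}]$ and $s=\lceil L^3\rceil$. Given a signed measure $\xi$ on $\mathcal I$, we call a sample $X'$ a *$\xi$-shift* of $X$ if $X_i,X_i'\in\mathcal I$ whenever $X_i\ne X_i'$, and

$$
\sum_i f(X_i')-\sum_i f(X_i)=\int f\,d\xi
$$

for every polynomial $f$ of degree at most $s$.

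**Proposition 2.** *There is a constant $C_*\ge1$, depending only on $\sigma$ and $h$, with the following property. Put $\eta=n^{-C_*\epsilon}$. There is a nonrandom signed measure $\xi$ on $\mathcal I$, with $\xi(\mathcal I)=0$ and $|\xi|(\mathcal I)\le CL/N$, such that for each fixed integer $j\ge1$,*

$$
\|q'-q\|_B\le1,\qquad \|p_3-p_2\|_B\le n^{1/2-c}\,\frac{\eta}{\sqrt N}
$$

*whenever $X$ and $X'$ are typical and $X'$ is a $j\xi$-shift of $X$. Here $q'$ is the kernel sum of $X'$, $p_3$ is the fit to $q'$, and $p_2$ is the fit to $q+j\eta\delta_{t_0}$.*

**Lemma 4.** *Fix an integer $J$, and let $\xi$ be as in Proposition 2. There are jointly distributed samples $X^{(0)},\dots,X^{(J)}$, each with law within $o(1)$ of $M_\tau^{\otimes n}$ in total variation, such that with probability tending to one, $X^{(j)}$ is a $j\xi$-shift of $X^{(0)}$ for every $j$.*

Both proofs are in the Appendix.

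**Proof of Theorem 2.** Choose $\epsilon<1/2$ with $(C_*+1/2)\epsilon<\delta/2$, and take the samples of Lemma 4. With probability tending to one, all are typical, and $X^{(j')}$ is a $(j'-j)\xi$-shift of $X^{(j)}$ whenever $j<j'$. The residuals of such a pair differ by

$$
(q'-p_3)-(q-p_1)=(q'-q)-(p_3-p_2)-(p_2-p_1).
$$

By Propositions 1 and 2, this function has norm at least $n^{1/2-\delta/2}$ on $B$. So at most one of the $J+1$ samples has a residual of norm below $n^{1/2-\delta}$. Taking expectations gives

$$
(J+1)\,P\{\|q-\hat p\|_B<n^{1/2-\delta}\}\le1+o(1).
$$

Since $J$ is arbitrary, the theorem follows. $\square$

## 5. Nonparametric Efficiency

Under (G1) and (G2), $g$ is continuous and positive, so the completeness conditions of Seo and Lindsay (2013, Sec. 7) hold. For bounded $f$, the sample mean of $f(X_i)$ estimates $\int f\,dM_\tau$ at rate $n^{-1/2}$. If $\hat M_n$ were fully efficient, the plug-in estimator $\int f\,d\hat M_n$ would do so too. Theorem 1 concerns a supremum over functions $f$, but the failure also occurs for a single fixed smooth function.

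**Corollary 1.** *Under the assumptions of Theorem 1, there are a nonrandom bounded function $f$, with bounded derivatives of all orders, and a sequence of sample sizes along which*

$$
\Big|\int f\,d\hat M_n-\int f\,dM_\tau\Big|=n^{-\kappa+o_P(1)} .
$$

*In particular, $\int f\,d\hat M_n$ is not root-$n$ consistent.*

**Proof.** The upper bound is (3.2). For the lower bound, list the multiples of $2^{-j}$ in $[-j,j]$, successively for $j=1,2,\dots$, as $\omega_1,\omega_2,\dots$. Put

$$
f(x)=\sum_k k^{-2}(U_k\cos\omega_kx+V_k\sin\omega_kx),
$$

where the coefficients are uniform on $[-1,1]$, independent of each other and of the data. Since $|\omega_k|\le C\log(k+1)$, the function $f$ and all its derivatives are bounded.

Let $\mu_n=\hat M_n-M_\tau$ and fix $\delta>0$. By (3.2), $\mathcal F\mu_n$ has Lipschitz constant at most $L^Cn^{-\kappa}$. Use (3.3) and the grid with $j=\lceil2\delta\log_2n\rceil$. With probability tending to one, some $k\le n^{3\delta}$ has $|\mathcal F\mu_n(\omega_k)|\ge n^{-\kappa-\delta}/2$. Then $\int f\,d\mu_n$ is an affine function of $U_k$ or of $V_k$ with slope at least $n^{-\kappa-7\delta}/4$ in absolute value. Hence $P(|\int f\,d\mu_n|\le n^{-\kappa-8\delta})\to0$.

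Choose increasing $n_i$ so that this probability is at most $2^{-i}$ when $\delta=1/i$ and $n=n_i$. The corresponding conditional probabilities given $f$ are summable for almost every $f$. Any such $f$ will do. $\square$

Completeness says that any finite set of scores can be approximated by linear combinations of smoothed scores. It does not control the error of the maximizer of $l^*$ over an infinite-dimensional model with a positivity constraint. Corollary 1 shows that this distinction matters.

## 6. Discussion

The fixed-bandwidth consistency of the DS-MLE cannot in general be strengthened to root-$n$ consistency, even where ordinary maximum likelihood works well. Under (G1) and (G2), the exponent is precisely the one obtained by deconvolving the nearly parametric rate of the smoothed fit. The bandwidth thus affects the order of the error, which argues for taking $h$ small relative to $\sigma$ in this model.

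We have not determined the subpolynomial factor in the rate. Nor have we treated shrinking bandwidths, other kernels, or multivariate mixtures. Assumption (G2) excludes normal and compactly supported mixing distributions, and their exponents may be different.

## Appendix: Proofs

### A.1. Four facts about normal kernels

**(F1)** For $b>a>0$ and real $\omega$, we have $e^{i\omega x-x^2/(2b^2)}=(\phi_a*f)(x)$ for a function $f$ with

$$
|f(t)|=\frac{b}{\sqrt{b^2-a^2}}\exp\Big\{\frac{a^2b^2\omega^2-t^2}{2(b^2-a^2)}\Big\}.
$$

This follows by completing the square.

**(F2)** For $\beta\ge1$, put $v=\beta^2/(1+\beta^2)$ and

$$
S_{\Omega,\beta}(t)=\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{i\omega t-t^2/(2\beta^2)}\,d\omega .
$$

The Fourier transform of $t\mapsto\phi(t-y)e^{-t^2/(2\beta^2)}$ has modulus $\sqrt v\exp\{-v\omega^2/2-y^2/(2+2\beta^2)\}$. Fourier inversion at $t=0$, followed by integration in $y$, shows that $F=\mu*\phi$ satisfies

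$$
|(S_{\Omega,\beta}*F-F)(x)|\le 2e^{-v\Omega^2/2}\int e^{-(t-x)^2/(2\beta^2)}(|\mu|*\phi)(t)\,dt
$$

for every finite signed measure $\mu$.

**(F3)** If $F=\mu*\phi$ and $|\mu|(\mathbb R)\le3n$, then for $0\le j\le4$,

$$
|F^{(j)}(x)|\le L^6\int|F(t)|e^{-(t-x)^2/4}dt+e^{-cL^2}.
$$

Indeed, $|S_{L,1}^{(j)}(t)|\le L^6e^{-t^2/4}$. The transform $\mathcal FS_{L,1}=1_{[-L,L]}*\phi$ takes values in $[0,1]$, and is within $e^{-L^2/8}$ of one on $[-L/2,L/2]$. Since $|\mathcal FF|\le3ne^{-\omega^2/2}$, the $j$th derivative of $F-S_{L,1}*F$ is bounded by $e^{-cL^2}$.

**(F4)** If a finite signed measure $\mu$ has one sign on $[-\ell,\ell]$, and $\Omega\ge1/\ell$, then

$$
|\mu|\big([-\sqrt{\ell/\Omega},\sqrt{\ell/\Omega}\,]\big)\le2\sup_{|\omega|\le\Omega}|\mathcal F\mu(\omega)|+4e^{-\ell\Omega/2}|\mu|(\mathbb R).
$$

To see this, note that $\int e^{-\Omega t^2/(2\ell)}d\mu$ is the mean of $\mathcal F\mu(\omega)$ for $\omega\sim N(0,\Omega/\ell)$. The regions $|t|>\ell$ and $|\omega|>\Omega$ each contribute at most $e^{-\ell\Omega/2}|\mu|(\mathbb R)$.

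### A.2. Proof of Lemma 1

Since $\operatorname{Var}q(t)\le Cp(t)$, Jensen's inequality gives

$$
E\{q\log(q/p)\}\le p\log(1+C/p)\le C\min(1,\sqrt p).
$$

The right side has integral $O(L)$. The expected number of observations with $d(X_i)>C_0\log L$ is $O(L^{6-cC_0})$. Finally, $E\int|\hat F_n-M_\tau|=O(n^{-1/2})$. By Markov's inequality, (3.1) holds with probability tending to one.

Optimizing over multiples of $H$ gives $H(\mathbb R)=n+\eta=\int D\,dH$. Differentiating in the direction $\delta_x$ gives $D(x)\le1$. The function $D$ is entire, with $|D(x+iy)|\le e^{y^2/2}$. Hence $D=1$ on the support of $H$.

*Part* (b). Comparing $H$ with $nG_\tau$ gives

$$
\int\{q\log(q/\hat p)-q+\hat p\}\le\int q\log(q/p)+\eta\log\frac{\hat p(t_0)}{p(t_0)}\le L^2+L .
$$

The left side dominates $\int(\sqrt q-\sqrt{\hat p})^2$. Together with (3.1), this proves the Hellinger bounds. The $L_1$ bounds follow by Cauchy-Schwarz.

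Separating the normal components of $f$ centered within $L$ of $t$ from the others gives $|f'|\le CL(f+1)$. Thus $y=\sqrt{(f+1)/p}$ satisfies $|y'|\le CLy$ and $\int_{t-1}^{t+1}(y-1)^2\le CL^2/p(t)$. These imply $\min\{|y(t)-1|,1\}^3\le CL^3/p(t)$, and the pointwise bound follows.

*Part* (c). For $x\in W_0$, the part of $H$ outside $[x-a,x+a]$ contributes at most $e^{-a^2/2}\{\hat p(x-a)+\hat p(x+a)\}$ to $\hat p(x)$. By (b) and the Lipschitz property of $\log p$, this is at most $\hat p(x)/2$ for a large constant $a$. So $H([x-a,x+a])\ge1$. Applying this at the endpoints of $W_0$ gives $\hat p\ge\phi(d+a)$ outside $W_0$.

If $T$ is the right endpoint of $W_0$, then (3.1) gives

$$
q(T+d)\le q(T)\exp\{-d^2/(2h^2)+Cd\log L\}.
$$

As $q(T)\le2L^6$ and $h<1$, the bound on $q/\hat p$ follows. The left side is treated in the same way.

*Part* (a). By (c), $q/\hat p\le1/4$ to the right of $T'=T+C\log L$. For $x\ge T'+1$, splitting the integral at $T'$ gives $D(x)\le e^{-1/2}D(T')+1/4<1$. The same holds on the left. The support thus lies in the stated interval, and it is finite because $1-D$ is a nonzero entire function.

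*Part* (d). Let $\mu(dy)=e^{-y^2/4}(H-nG_\tau)(x+dy)$. By (F1) with kernel $\phi$ and $b^2=2$, and the Hellinger bound in (b),

$$
|\mu|(\mathbb R)\le Cp(x),\qquad |\mathcal F\mu(\omega)|\le CLe^{\omega^2}\sqrt{p(x)} .
$$

If $H$ had no atom within $\ell=L^{-1/4}$ of $x$, then (F4) with $\Omega=L^{1/3}$ would give

$$
cL^{-7/24}p(x)\le CLe^{L^{2/3}}\sqrt{p(x)}+Ce^{-L^{1/12}/2}p(x).
$$

This is false when $p(x)\ge n^a$. $\square$

### A.3. Proof of Lemma 2

Put $r=q/\hat p-1$ and $U=1-D=-\phi*r$. Then $0\le U\le1$, and $U$ vanishes on the support of $\hat G_n$. For $x_0\in B$, let

$$
\beta=\log L,\qquad \chi(x)=e^{-(x-x_0)^2/(2\beta^2)},\qquad Z=\int U\chi\,dx .
$$

On $|t-x_0|\le L^{2/3}$ we have $\hat p=n^{1-o(1)}$, so $|r|$ has integral at most $n^{-1/2+o(1)}$ there. Since $D\le1$, its integral over any unit interval is at most $C$. Hence

$$
\int|r(t)|e^{-(t-x_0)^2/(2+2\beta^2)}dt\le n^{-1/2+o(1)}. \tag{A.1}
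$$

The Fourier transform computed in (F2) now gives $|\mathcal F(U\chi)(\omega)|\le n^{-1/2+o(1)}e^{-v\omega^2/2}$, where $v\to1$. Also $|\mathcal F(U\chi)|\le Z$, because $U\ge0$. By Parseval's identity,

$$
\int U\chi\,dG_\tau=\int U\chi\,d(G_\tau-\hat G_n)\le\int|\mathcal F(U\chi)|\,|\mathcal F(G_\tau-\hat G_n)|\,d\omega .
$$

For $\omega^2\le(1+\delta/\sigma^2)L$, the last factor is at most $\psi_ne^{\sigma^2\omega^2/2}\le n^{-\delta/2}$. Elsewhere it is at most 2. Since $g\ge n^{-o(1)}$ on $|x-x_0|\le L^{2/3}$, the left side is at least $n^{-o(1)}Z$ minus a negligible term. Therefore

$$
n^{-o(1)}Z\le n^{-\delta/2+o(1)}Z+n^{-1-\delta/(2\sigma^2)+o(1)},
$$

and so $Z\le n^{-1-\delta/2+o(1)}$.

Next, Parseval's identity gives

$$
\int\chi\frac{(q-\hat p)^2}{\hat p}\le\int|\mathcal F(\chi r)|\,|\mathcal F(q-\hat p)|\,d\omega. \tag{A.2}
$$

For $\omega^2\le L$, (F1) and $\phi*r=-U$ give $|\mathcal F(\chi r)|\le n^{1/2+o(1)}Z$. Since $|\mathcal F(q-\hat p)|\le CL\sqrt n$, these frequencies contribute at most $n^{-\delta/2+o(1)}$.

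For $\omega^2>L$, use $|\mathcal F(\chi r)|\le n^{-1/2+o(1)}$, from (A.1). By (3.1),

$$
|\mathcal F(q-p)|\le L\sqrt n\,|\omega|e^{-h^2\omega^2/2}.
$$

Moreover, $|\mathcal F(p-\hat p)|$ is at most $n^{1-h^2/2}\psi_n\le n^{1/2-\delta}$ for $L<\omega^2\le4L$, and at most $2ne^{-\omega^2/2}$ beyond. These frequencies contribute at most $n^{-\delta+o(1)}$.

Thus (A.2) is at most $n^{-\delta/2+o(1)}$. Since $\hat p\le n$, summing over the integers $x_0\in B$ gives $\|q-\hat p\|_B^2\le n^{1-\delta/2+o(1)}$. $\square$

### A.4. Proof of Lemma 3

*Step 1: A determinant inequality.* For $\mathbf t,\mathbf a\in\mathbb R^k$, let $V(\mathbf a)=\prod_{i<j}(a_j-a_i)$ and

$$
I(\mathbf t;\mathbf a)=\frac{\det(e^{t_ia_j})}{V(\mathbf t)V(\mathbf a)}.
$$

By the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980), this is a positive constant times the Haar average of $\exp\operatorname{tr}\{\operatorname{diag}(\mathbf t)\,U\operatorname{diag}(\mathbf a)\,U^*\}$ over unitary $U$. So $I$ extends to a smooth positive function of all real arguments, symmetric in $\mathbf t$ and in $\mathbf a$.

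With the empty determinant equal to one, the Desnanot-Jacobi identity reads

$$
\begin{aligned}
&I(t,\mathbf y;a,\mathbf b)I(t',\mathbf y;a',\mathbf b)-I(t,\mathbf y;a',\mathbf b)I(t',\mathbf y;a,\mathbf b)\\
&\qquad=(t'-t)(a'-a)\,I(t,t',\mathbf y;a,a',\mathbf b)\,I(\mathbf y;\mathbf b).
\end{aligned}
$$

Hence $\partial^2\log I/\partial t_i\partial a_j\ge0$. Adding $c$ to every $a_j$ adds $c\sum t_i$ to $\log I$, and symmetrically for $\mathbf t$. The matrix of these mixed derivatives is therefore doubly stochastic. Integrating it along two line segments gives

$$
\Big|\log\frac{I(\mathbf t;\mathbf b)I(\mathbf t';\mathbf a)}{I(\mathbf t';\mathbf b)I(\mathbf t;\mathbf a)}\Big|
\le\min\{\|\mathbf t-\mathbf t'\|_1\|\mathbf a-\mathbf b\|_\infty,\ \|\mathbf t-\mathbf t'\|_\infty\|\mathbf a-\mathbf b\|_1\}. \tag{A.3}
$$

We also use the branching formula. For $a_1<\dots<a_{k+1}$,

$$
I(\mathbf t,y;\mathbf a)=\int_{a_1}^{a_2}\!\!\cdots\!\int_{a_k}^{a_{k+1}}I(\mathbf t;\mathbf b)\,e^{y(\sum a_j-\sum b_j)}\frac{V(\mathbf b)}{V(\mathbf a)}\,db_k\cdots db_1. \tag{A.4}
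$$

For $y=0$, this follows by subtracting adjacent columns of the determinant. The general case follows by translation.

*Step 2: Reduction to distinct nodes.* We may assume that the $z_j$ are distinct and carry no atom of $\nu$. Otherwise, move $z_0$ and $z_{m+1}$ slightly outward and perturb the other nodes. Where an atom sits on a node, choose the parity of the number of copies moved to its right so as to keep the sign condition.

The resulting functions $Q$ are uniformly bounded on $[0,1]$, and they solve linear differential equations with convergent coefficients. As the perturbation vanishes, a subsequence converges pointwise to a solution of the original equation. The bounds on $\theta$ pass to the limit.

*Step 3: Decomposition.* Now $\nu$ has one sign on each interval $(z_{j-1},z_j)$. Let $\nu_j$ be the restriction of $|\nu|$ to that interval, or a point mass at its midpoint if the restriction is zero. Put $f_j(t)=\int e^{tx}d\nu_j(x)$. By Descartes' rule for exponential sums, a nontrivial combination of $k$ of the $f_j$ has at most $k-1$ real zeros. All zeros are counted with multiplicity.

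Consider the functions $P$ in the span of the $f_j$ such that $Pf\ge0$ and $P$ vanishes at each real zero of $f$ to at least the same order. They form a closed pointed convex cone that contains $f$. So $f$ is a finite sum of functions $P$ on extreme rays of this cone.

Take one such $P$, and suppose that its first and last nonzero coefficients span $k$ consecutive indices. Relabel these as $1,\dots,k$, and relabel the nodes accordingly. We claim that $P$ has exactly $k-1$ real zeros. If it had fewer, some $P_1$ in the span of $f_1,\dots,f_k$, not proportional to $P$, would share them. The ratio $P_1/P$ would be continuous and bounded, since $f_1$ and $f_k$ dominate at $-\infty$ and $+\infty$. Then $P\pm\alpha P_1$ would lie in the cone for small $\alpha>0$, contradicting extremality.

*Step 4: Construction.* Write the zeros of $P$ as $y_1,\dots,y_4$ and $\mathbf y'=(y_1',\dots,y_{k-5}')$. They determine $P$ in the span of $f_1,\dots,f_k$ up to a scalar. By multilinearity of the determinant,

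$$
P(t)\propto\prod_i(t-y_i)\prod_i(t-y_i')\int I(t,\mathbf y',y_1,\dots,y_4;\mathbf a)V(\mathbf a)\prod_{j=1}^k\nu_j(da_j).
$$

Define, up to a scalar,

$$
Q_P(t)\propto(t-t_0)^2\prod_i(t-y_i')\;I(t,\mathbf y',t_0,t_0;z_1,\dots,z_{k-2}).
$$

This is a combination of $e^{tz_1},\dots,e^{tz_{k-2}}$, so it solves the differential equation.

Apply (A.4) four times to the integral in $P$, and twice to the last factor of $Q_P$. They become positive mixtures of $I(t,\mathbf y';\mathbf a')$ and of $I(t,\mathbf y';\mathbf b')$, with mixing measures that do not depend on $t$. In these mixtures $a_i',b_i'\in[z_{i-1},z_{i+4}]$. Hence

$$
\|\mathbf a'-\mathbf b'\|_\infty\le5\gamma,\qquad\|\mathbf a'-\mathbf b'\|_1\le5R,
$$

where $R$ is the length of the whole node interval. The increasing rearrangements of $(t,\mathbf y')$ and $(x_0,\mathbf y')$ differ by $|t-x_0|$ in $\ell_1$ norm. They differ by at most $5\ell(t)$ in $\ell_\infty$ norm, because $\mathbf y'$ omits at most four zeros of $f$.

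By (A.3), the scalar in $Q_P$ can thus be chosen so that

$$
Q_P(t)=\frac{P(t)(t-t_0)^2}{\prod_i(t-y_i)}\,e^{\theta_P(t)},
$$

where $\theta_P(x_0)=0$ and $\theta_P$ obeys the stated bound. Let $Q=\sum_PQ_P$. Away from the zeros of $f$, $e^\theta=\sum_P(P/f)e^{\theta_P}$ is a convex combination, so $\theta$ obeys the same bound. It extends to those zeros by continuity. $\square$

### A.5. Proof of Proposition 1

Let $W_1=\{p\ge n^{\epsilon/4}\}$ and $W_2=\{p\ge n^{\epsilon/2}\}$. In the chain $[0,t_0]\subset W_2\subset W_1\subset W_0$, each interval is at distance at least $cL$ from the complement of the next. Let $H_j$ and $D_j$ belong to the fit $p_j$, and put

$$
\nu=H_2-H_1,\qquad A=p_2-p_1,\qquad w=\frac{q}{p_1p_2},\qquad \Gamma=wA\,dt-\frac{\eta}{p_2(t_0)}\delta_{t_0}.
$$

Then $u=D_1-D_2=\phi*\Gamma$ is entire. It is not identically zero, because $\Gamma$ is a nonzero finite signed measure.

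*Step 1: An identity.* By Lemma 1(a), $u\ge0$ at the atoms of $H_1$ and $u\le0$ at the atoms of $H_2$. Thus $u\nu\le0$, and

$$
\int A^2w=\int u\,d\nu+\eta\frac{A(t_0)}{p_2(t_0)}\le1. \tag{A.5}
$$

Also, any interval containing an atom of each measure contains a zero of $u$. By Lemma 1(d), $u$ has a zero within $L^{-1/4}$ of every point of $W_1$.

Let $[z_0,z_{m+1}]$ be a $C\log L$ neighborhood of $W_0$ that contains both supports. Let $z_1,\dots,z_m$ be the zeros of $u$ in it, listed with multiplicity. By Lemma 1(c), consecutive nodes differ by at most $\gamma=C\log L$.

Let $\tilde A=\tilde\nu*\phi$, where $\tilde\nu-\nu$ is supported on $\{z_1,\dots,z_m\}$. Then $u\tilde\nu\le0$, so $e^{-x^2/2}\tilde\nu(dx)$ satisfies the sign condition of Lemma 3, with $f=\tilde A/\phi$. Since $\int e^{tx}\phi(t)\,d\Gamma(t)=e^{x^2/2}u(x)$, every solution $Q$ of the differential equation in that lemma has $\int Q\phi\,d\Gamma=0$. The solution supplied by the lemma vanishes at $t_0$. Hence, for any four real zeros $y_i$ of $\tilde A$,

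$$
\int\frac{(t-t_0)^2e^{\theta(t)}}{\prod_{i=1}^4(t-y_i)}\,\tilde A(t)A(t)w(t)\,dt=0, \tag{A.6}
$$

with $\theta$ as in Lemma 3. If $\tilde A\equiv0$, this holds trivially with $\theta=0$.

*Step 2: Preliminary bounds.* By Lemma 1, $w$ is comparable to $1/p$ on $W_0$, and $w\le\Lambda^Ce^{d^2/2}$ elsewhere. For $x\in W_1$ and $t\notin W_0$, we have $(t-x)^2-d(t)^2\ge cL|t-x|$. Therefore

$$
\int\phi(t-x)e^{\lambda|t-x|}w(t)\,dt\le\frac{Ce^{C\lambda^2}}{p(x)}\qquad(x\in W_1,\ 0\le\lambda\le\sqrt L). \tag{A.7}
$$

Put $K=5\gamma$, so that $e^{K^2}\le\Lambda^C$, and define

$$
E(x)^2=\int A(t)^2w(t)e^{-2K|t-x|}dt .
$$

Then $E(t)\le e^{K|t-x|}E(x)$. At a zero $z$ of $u$ within distance one of $t_0$, the equation $u(z)=0$ gives $c\eta/N\le\int\phi(t-z)w|A|\,dt$. By Cauchy-Schwarz and (A.7),

$$
E(t_0)\ge\Lambda^{-C}\eta/\sqrt N. \tag{A.8}
$$

In particular, $E\ge e^{-CL\log L}$ on $W_1$, which dominates errors of order $e^{-cL^2}$. So (F3), with Cauchy-Schwarz on $W_0$, gives

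$$
|A^{(j)}(x)|\le\Lambda^C\sqrt{p(x)}\,E(x)\qquad(x\in W_1,\ 0\le j\le4). \tag{A.9}
$$

It follows that the integrand of $E(x)^2$ is at most $\Lambda^CE(x)^2$ near $t_0$. A neighborhood of $t_0$ of radius $\Lambda^{-C'}$, with $C'$ large, thus carries at most half of the integral. Hence

$$
\int(t-t_0)^2A^2w\,e^{-2K|t-x|}dt\ge\Lambda^{-C}E(x)^2. \tag{A.10}
$$

*Step 3: $A$ is nowhere flat in $W_2$.* Fix $x\in W_2$, and let

$$
Y=p(x)^{-1/2}\max_{0\le j\le3}|A^{(j)}(x)|\le\Lambda^CE(x).
$$

Choose zeros $\zeta_i\in[x+2i,x+2i+1]$ of $u$, for $i=1,\dots,4$. The matrix with entries $\phi^{(j)}(x-\zeta_i)$, $0\le j\le3$, has a uniformly bounded inverse, since its determinant is $\pm V(\boldsymbol\zeta)\prod_i\phi(x-\zeta_i)$. So there is a function $R=\sum_ic_i\phi(\cdot-\zeta_i)$, with $|c_i|\le CY\sqrt{p(x)}$, such that $\tilde A=A-R$ has a zero of order at least four at $x$.

Apply (A.6) with $y_1=\dots=y_4=x_0=x$. Then $|\theta(t)|\le K|t-x|$ and

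$$
\int\rho\tilde A^2w=-\int\rho\tilde ARw,\qquad \rho(t)=\frac{(t-t_0)^2e^{\theta(t)}}{(t-x)^4}.
$$

On $|t-x|\le1$, Taylor's theorem and (A.9) give $|\tilde A(t)|/(t-x)^4\le\Lambda^C\sqrt{p(x)}E(x)$. This region contributes at most $\Lambda^CYE(x)$ to the right side. On $|t-x|>1$, use $2|\tilde AR|\le\tilde A^2+R^2$, and note that $\int_{|t-x|>1}\rho R^2w\le\Lambda^CY^2$ by (A.7). Consequently

$$
\int\rho\tilde A^2w\le\Lambda^CYE(x).
$$

Now $\rho(t)\ge c(t-t_0)^2e^{-2K|t-x|}$, and $\int(t-t_0)^2R^2w\le\Lambda^CY^2$ by (A.7). The left side of (A.10) is therefore at most $\Lambda^CYE(x)$, so $Y\ge\Lambda^{-C}E(x)$.

For $r\le1$, Taylor's theorem and the equivalence of norms on cubic polynomials give

$$
\int_{x-r}^{x+r}|A|\ge\sqrt{p(x)}\,\{cYr^4-\Lambda^CE(x)r^5\}.
$$

Taking $r=\Lambda^{-C'}$ with $C'$ large, we obtain

$$
\int_{x-1/L}^{x+1/L}|A|w\ge\Lambda^{-C}E(x)/\sqrt{p(x)}. \tag{A.11}
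$$

*Step 4: $A$ has closely spaced zeros.* Let $\ell=L^{-1/10}$ and $\Omega=L^{1/5}$. Take $x\in W_2$ with $|x-t_0|>\ell$. Put $\mu(dt)=\phi(t)\Gamma(x+dt)$ and $M=E(x)/\sqrt{p(x)}$. For $0\le\lambda\le5\Omega$,

$$
\int e^{\lambda|t|}d|\mu|(t)\le\Lambda^Ce^{C\lambda^2}M .
$$

For the density part of $\mu$, this follows from Cauchy-Schwarz and (A.7). For the atom, it follows from $\eta/N\le\Lambda^Ce^{CK|t_0-x|}M$, a consequence of (A.8).

The entire function $\Psi(z)=\int e^{zt}d\mu(t)=e^{z^2/2}u(x+z)$ has at least $cL^{9/20}$ zeros in $[-\Omega,\Omega]$. We divide out these zeros and apply the maximum principle on $|z|=5\Omega$, a device used for gradient functions by Polyanskiy and Wu (2020). This gives

$$
\sup_{|z|\le\Omega}|\Psi(z)|\le2^{-cL^{9/20}}\Lambda^Ce^{CL^{2/5}}M\le e^{-L^{2/5}}M .
$$

If $A$ had no zero in $[x-\ell,x+\ell]$, then $\mu$ would have one sign on $[-\ell,\ell]$. By (F4) and (A.11), we would get

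$$
\Lambda^{-C}M\le 2e^{-L^{2/5}}M+\Lambda^Ce^{-L^{1/10}/2}M,
$$

which is false. So every subinterval of $W_2$ free of zeros of $A$ has length at most $CL^{-1/10}$.

*Step 5: Conclusion.* Apply (A.6) again, with $\tilde A=A$, $x_0=0$, and four distinct zeros $y_i\in[-1,1]$ of $A$. By Step 4 and the second bound in Lemma 3, $|\theta|\le CL^{9/10}$ on $W_2$. The integrand in (A.6) is nonnegative outside $[-1,1]$. Inside $[-1,1]$, we have $|A(t)/\prod_i(t-y_i)|\le\sup_{[-1,1]}|A^{(4)}|$. Hence

$$
\int_{W_2\setminus[-1,1]}(t-t_0)^2A^2w\le n^{o(1)}\sup_{[-1,1]}|A^{(4)}|\int_{-1}^1|A|w .
$$

By (F3), the right side is at most $n^{-1+o(1)}\|A\|_B^2$ plus a negligible term.

Off $W_2\setminus[-1,1]$, the factor $(t-t_0)^2e^{-2K|t-t_0|}$ is negligible. By (A.5), (A.8) and (A.10) with $x=t_0$, the left side is thus at least $\Lambda^{-C}\eta^2/N$. Comparing the two bounds proves the proposition. $\square$

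### A.6. Proof of Proposition 2

*Step 1: Construction of $\xi$.* Since $h<1$, we can choose constants $\beta\ge2$ and $a>0$ such that

$$
v'=\frac{(1+a)^2h^2\beta^2}{\beta^2-2h^2}<v=\frac{\beta^2}{1+\beta^2}.
$$

Define $\Omega$ by $(v-v')\Omega^2/2=3\epsilon L$, and let $C_*=1+3v'/(v-v')$. Then

$$
\eta e^{v'\Omega^2/2}=1/N,\qquad Ne^{-v\Omega^2/2}=\eta/N. \tag{A.12}
$$

Put

$$
S(t)=S_{\Omega,\beta}(t-t_0),\qquad \tilde p=S_{a\Omega,\beta}*p,\qquad b=\frac\eta N\,S\tilde p .
$$

By (F2), $|\tilde p/p-1|\le n^{-c}$ everywhere. From the definition of the kernels,

$$
b(t)=\frac{\eta}{4\pi^2N}\int p(y)e^{-(y-t_0)^2/(4\beta^2)}\int_{-\Omega}^{\Omega}\int_{-a\Omega}^{a\Omega}e^{i\omega(t-t_0)+i\omega'(t-y)}e^{-\{t-(y+t_0)/2\}^2/\beta^2}d\omega'\,d\omega\,dy .
$$

Apply (F1), with kernel $\phi_h$, under the integral and take real parts. Since $p(y)\le Ne^{C|y-t_0|}$, (A.12) shows that $b=\phi_h*\xi_0$ for a real function $\xi_0$ with

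$$
|\xi_0(x)|\le(CL/N)e^{-c(x-t_0)^2}.
$$

Let $\xi=\xi_01_{\mathcal I}\,dx-m_0\delta_0$, where $m_0=\int_{\mathcal I}\xi_0$. Up to a negligible error $m_0=\int b$, so $|m_0|\le CL\eta$. Thus $\xi$ has the stated mass and variation.

We have $\sup|\phi_h^{(k)}|\le C^k\sqrt{k!}$. By Taylor's theorem, $x\mapsto\phi_h(t-x)$ is therefore within $(CL/\sqrt s)^{s+1}$ of a polynomial of degree $s$ on $\mathcal I$, uniformly in $t$. Consequently

$$
q'-q=j(b-m_0\phi_h)+\text{a uniformly negligible term}. \tag{A.13}
$$

As $b$ is negligible on $B$, this gives $\|q'-q\|_B\le1$.

*Step 2: Stability of the fit.* Let $\Delta=p_3-p_2$ and $T^2=\int_{W_0}\Delta^2/p$. Lemma 1(a) gives $\int(D_2-D_3)\,d(H_3-H_2)\le0$. Rearranging, and using Lemma 1(b), we get

$$
cT^2\le\int\frac{q'\Delta^2}{p_2p_3}\le\int\frac{\Delta}{p_2}(q'-q)-j\eta\frac{\Delta(t_0)}{p_2(t_0)}. \tag{A.14}
$$

Outside $W_0$, we have $|q'-q|\le2n\phi_h(d+cL)$ and $|\Delta|/p_2\le1+n/\phi(d+C)$. That part of the last integral is negligible. On $W_0$, the ratio $|\Delta|/p_2$ is bounded, so we may substitute (A.13).

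By (F2), Lemma 1(b) and (A.12),

$$
\Big|\int S\Delta-\Delta(t_0)\Big|\le CNe^{-v\Omega^2/2}=C\eta/N .
$$

By Cauchy-Schwarz, up to a negligible error,

$$
\int|S\Delta|\le CL\sqrt N\,T,\qquad \int_{W_0}\phi_h\frac{|\Delta|}{p_2}\le \frac{CT}{\sqrt n}.
$$

In particular, $|\Delta(t_0)|\le CL\sqrt N\,T+C\eta/N$. Both $N/p_2(t_0)$ and, on $W_1$, $\tilde p/p_2$ equal $1+O(n^{-c})$, while $S$ is negligible off $W_1$. So (A.14) gives

$$
cT^2\le\frac{C\eta}{N}\Big(\frac\eta N+n^{-c}L\sqrt N\,T\Big)+\frac{CL\eta T}{\sqrt n}.
$$

Hence $T\le n^{-c}\eta/\sqrt N$, with a smaller $c$. Finally, $\|\Delta\|_B\le\sqrt n\,T$. $\square$

### A.7. Proof of Lemma 4

Let $X^{(0)}$ have law $M_\tau^{\otimes n}$. Parametrize $\mathcal I$ as $x=x_c+R\cos\vartheta$, for $0\le\vartheta\le\pi$. For $k=1,\dots,s$, let the $k$th cell be

$$
\{|\vartheta-\pi k/(s+1)|\le r\},\qquad r=s^{-10}.
$$

Each cell has expected count at least $n^{\epsilon/2}$, so all are occupied with probability tending to one. In each cell, select the observation of lowest index. Condition on the selected indices and on all other observations.

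The selected angles $\boldsymbol\vartheta=(\vartheta_1,\dots,\vartheta_s)$ are then independent. Each has a density on its cell proportional to $m_{G_\tau}(x_c+R\cos\vartheta)\sin\vartheta$, whose logarithmic derivative is $O(s)$. Their joint density on the cube formed by the cells is thus within a factor $1+O(s^2r)$ of uniform.

Define $\Phi_i(\boldsymbol\vartheta)=-i^{-1}\sum_k\cos(i\vartheta_k)$ for $1\le i\le s$. The derivative of $\Phi$ is the matrix $(\sin i\vartheta_k)$. At the center of the cube it equals a matrix $\Sigma$ that is $\sqrt{(s+1)/2}$ times an orthogonal matrix. On the cube, the derivative of $\Sigma^{-1}\Phi$ is within $s^2r$ of the identity in operator norm. So this map is injective, with Jacobian $1+O(s^3r)$.

The functions $\cos(i\vartheta)$, $0\le i\le s$, form a basis of the polynomials in $x$ of degree at most $s$, and $\xi(\mathcal I)=0$. We therefore obtain a $j\xi$-shift by moving the selected angles to a point $\boldsymbol\vartheta^{(j)}$ satisfying

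$$
\Sigma^{-1}\Phi(\boldsymbol\vartheta^{(j)})=\Sigma^{-1}\Phi(\boldsymbol\vartheta)+j\mathbf v,
$$

where $\mathbf v$ is nonrandom and $\|\mathbf v\|_2\le\sqrt s\,|\xi|(\mathcal I)\le n^{-\epsilon/2}$. By the contraction principle, a solution in the cube exists for every $j\le J$ if $\boldsymbol\vartheta$ is at distance at least $2J\|\mathbf v\|_2$ from the boundary. This event has probability $1-o(1)$. When it fails, or when a cell is empty, leave the sample unchanged.

The map $\boldsymbol\vartheta\mapsto\boldsymbol\vartheta^{(j)}$ is injective, with Jacobian $1+o(1)$. It sends probability $1-o(1)$ to a measure whose density is at most $1+o(1)$ times the original density. The conditional laws of $\boldsymbol\vartheta^{(j)}$ and $\boldsymbol\vartheta$ thus differ by $o(1)$ in total variation, uniformly in the conditioning. $\square$
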